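# Graph Laplacians on singular manifolds: sharp rates and the role of codimension two

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin, Que, Wang and Zhou showed that the Gaussian graph Laplacian with bandwidth $t$, applied to a fixed function, has size $1/\sqrt t$ near boundaries, edges and intersections. Their expansions leave open how much these singular terms change the operator as a whole.

We answer this question for piecewise smooth spaces whose pieces meet at nonzero angles. Any number of pieces may meet, and the singular sets may run into one another. The answer is governed by one number $\nu$, a spectral gap of metric graphs attached to the points of codimension two. The resolvent converges in operator norm at rate $\sqrt t$ if $\nu>1/2$, and at every rate $t^\alpha$ with $\alpha<\nu$ if $0<\nu\le1/2$. Examples show that the exponents $1/2$ and $\nu<1/2$ are optimal. If $\nu=0$, as when two manifolds cross in codimension two, the error has exact order $1/\log(1/t)$, and we compute its leading term. We also prove finite sample versions for eigenvalues and eigenvectors.

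## 1 Introduction

Spectral methods replace a cloud of data points by a weighted graph and work with its Laplacian. For points drawn from a smooth closed manifold, this matrix approximates a weighted Laplace–Beltrami operator, and the error is well understood. Data sets also have boundaries, fold along edges, branch and cross one another. One would like to know what each of these features costs.

Our starting point is the work of Belkin, Que, Wang and Zhou [4]. Let $L_t$ be the graph Laplacian with infinite data. Their main theorems concern a fixed piecewise smooth function $f$ and a point within $O(\sqrt t)$ of a boundary, an edge or an intersection of two manifolds. There,
$$L_tf=t^{-1/2}Df+o(t^{-1/2}),\tag{1}$$
with $D$ an explicit first-order operator. Algorithms, however, invert or diagonalize $L_t$, and the functions they produce depend on $t$. For those functions [4] gives informal arguments only.

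We estimate the discrepancy between $L_t$ and its limit $\mathcal L$ uniformly in $f$, for a much larger class of singularities. Put $R_t=(1+L_t)^{-1}$ and $R=(1+\mathcal L)^{-1}$. The quantity we study is
$$\|R_t-R\|=\sup_{f}\frac{\|(1+L_t)^{-1}(L_tf-\mathcal Lf)\|}{\|f+\mathcal Lf\|},$$
where the norms are in $L^2$ and $f\neq0$ ranges over the domain of $\mathcal L$. It controls regularized solutions, eigenvalues and eigenfunctions at once.

**Related work.** Expansion (1) was made explicit for linear functions by Andersson and Avelin [3]. It was extended to corners and cusps by Pal and Tewodrose [19], and to isolated singularities by Pal [18]. Weak and $L^p$ limits appear in [22] and [10]. All of these results concern fixed functions.

Spectral rates are known for closed manifolds [7, 13] and for manifolds with smooth boundary [20]. Three works on singular spaces are closest to ours.

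- Lu [15] proves spectral convergence on spaces glued from manifolds, for graphs built from the intrinsic metric.
- Aino [1] uses Euclidean distances and obtains the eigenvalue rate $(\log n/n)^{1/(d+2)}$ on folded closed manifolds. The folds may be dense, but intrinsic singularities are excluded.
- Bungert and Slepčev [6] prove spectral convergence, without a rate, for two intersecting closed manifolds, possibly of different dimensions. They show that intersections of codimension at least two disappear in the limit.

The graphs in [12, 9] are modified to suppress intersections. Divol [11] bounds the sampling error at fixed bandwidth on a large class of singular spaces, which leaves the bias to be determined. To our knowledge, no spectral rate was known for the standard graph Laplacian at a branching, an intersection or an intrinsic cone point.

Several of our tools are classical. We use Kondrat'ev's separation of variables [14] and Campanato's comparison method [8]; see [2] for link eigenvalues in regularity theory. Our energy bounds build on the segment argument of [5] and the smoothing method of [7]. The logarithmic term is a capacity, as in the theory of small holes [21, 17].

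**Summary of results.** Around a point of a face of codimension two, the normal directions form a metric graph, called the link. Let $\nu^2$ be the infimum of the second eigenvalues of the links. Theorems 1 and 3 give
$$\|R_t-R\|=\begin{cases}O(\sqrt t)&\text{if }\nu>1/2,\\ O(t^\alpha)\text{ for every }\alpha<\nu&\text{if }0<\nu\le1/2,\\ (c+o(1))/\log(1/t),\ c>0,&\text{if }\nu=0.\end{cases}$$

**Main points and observations:**

**1. Scaling.** In (1) all singularities have the same size, but their effects on the operator are very different. Boundaries, edges and intersections of any codimension other than two cost $O(\sqrt t)$. A cone of total angle $\Theta>4\pi$ can cost $t^{2\pi/\Theta}$ (Theorem 2).

**2. Intersections of codimension two.** The volume count in [4, Section 5] suggests a contribution of $O(\sqrt t)$. The true order is $1/\log(1/t)$, and the coefficient does not depend on the angle of crossing.

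**3. Shape at an intersection.** At such a crossing, a limiting eigenfunction has one value on each sheet. The kernel extensions of the eigenfunctions of $L_t$ converge there to an explicit weighted mean of these values.

**4. Finite samples.** For $\nu>1/2$ we obtain the rate $(\log n/n)^{1/(d+2)}$ of [1], now with boundaries, corners, branching and jumps in the density. For $\nu=0$, some eigenvalue has error of order at least $1/\log n$ throughout the range of bandwidths in Theorem 4.

**5. Scope.** We do not treat tangential contact, cusps or pieces of different dimensions. We do not obtain the endpoint $\alpha=\nu\le1/2$, and we do not claim that the rates in $n$ are minimax.

## 2 Problem Setup

Let $K$ be a finite Euclidean simplicial complex in which every simplex is a face of a $d$-simplex, with $d\ge1$. Let $\Phi:K\to\mathbb R^N$ be bi-Lipschitz for the Euclidean distances and $C^2$ on each closed simplex. We call $\Omega=\Phi(K)$ a *singular manifold*. Images of simplices are *faces*, and faces of dimension $d$ are *cells*.

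By smooth triangulation [16], this class contains the spaces of [4] whose singular sets are disjoint closed submanifolds. The lower Lipschitz bound expresses the assumption, also made in [4], that pieces meet at nonzero angles.

The data have law $\mu=p\,dx$. Here $dx$ is volume, and $p$ agrees inside each cell $\sigma$ with a function $p_\sigma$ that is Lipschitz and positive on the closed cell. Unmarked integrals are with respect to volume, and unmarked norms and inner products are those of $L^2(\mu)$. Throughout, $t$ is small and
$$\varepsilon=\sqrt t,\qquad \ell=\log(1/\varepsilon),\qquad a=\tfrac14\pi^{d/2}p^2.$$
Positive constants $c,C$ may change from line to line. They do not depend on $t$ or $n$.

Let $S_\kappa$ be the union of the faces of codimension $\kappa$, and let $\rho_\kappa$ be the distance to $S_\kappa$. We set $\rho_\kappa=\infty$ for $\kappa>d$. We use three elementary properties of finite complexes.

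- **(G1)** We have $\mu(B(x,r))\asymp r^d$ for $x\in\Omega$ and $r\le1$.
- **(G2)** If two faces $\sigma,\sigma'$ meet, then $\operatorname{dist}(x,\sigma\cap\sigma')\le C|x-y|$ for $x\in\sigma$ and $y\in\sigma'$.
- **(G3)** If $y\in S_\kappa$, then $K$ agrees with its tangent cone at $\Phi^{-1}(y)$ up to distance $c\min(1,\rho_{\kappa+1}(y))$.

**Graph Laplacian.** Let $k_t(x,y)=e^{-|x-y|^2/t}$. For a probability measure $m$ on $\Omega$, define an operator on $L^2(m)$ and its quadratic form by
$$L_t^mv(x)=\frac1{t^{d/2+1}}\int k_t(x,y)(v(x)-v(y))\,dm(y),$$
$$\mathcal E_t^m(v)=\frac1{2t^{d/2+1}}\iint k_t(x,y)(v(x)-v(y))^2\,dm\,dm.$$
We drop the superscript when $m=\mu$. If $\mu_n$ is the empirical measure of $n$ independent samples, then $L_{n,t}=L_t^{\mu_n}$ is the matrix studied in [4].

**The limit operator.** Let $H^1$ consist of the functions that are $H^1$ on each cell and whose traces agree on shared faces of codimension one. Let $\mathcal L$ be the self-adjoint operator on $L^2(\mu)$ with form
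$$\mathcal E(u)=\int a|\nabla u|^2,\qquad u\in H^1.$$
Inside the cells, $\mathcal Lu=-p^{-1}\operatorname{div}(a\nabla u)$. On faces of codimension one, $u$ satisfies the Kirchhoff condition $\sum_\sigma p_\sigma^2\partial_{\mathbf n_\sigma}u=0$, where $\mathbf n_\sigma$ is the inward normal. By Rellich's theorem, $R$ is compact. We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $\mathcal L$.

**Links.** Let $y$ be interior to a face $\tau$ of codimension two. The *link* $\Gamma_y$ has a vertex for each face of codimension one containing $\tau$, and an edge for each cell $\sigma\supset\tau$. The length of this edge is the dihedral angle $\theta_\sigma(y)$. Consider, on continuous functions on $\Gamma_y$, the Rayleigh quotient
$$\sum_\sigma p_\sigma(y)^2\int_0^{\theta_\sigma(y)}|f'|^2\ \Big/\ \sum_\sigma p_\sigma(y)^2\int_0^{\theta_\sigma(y)}f^2.$$
Let $\nu(y)\ge0$ be the square root of its second eigenvalue, and put $\nu=\inf_y\nu(y)$. For $d=1$, put $\nu=\infty$. When $p$ is continuous on each smooth piece, the basic examples are as follows.

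| Point | Link | $\nu(y)$ |
|---|---|---|
| regular point | circle of length $2\pi$ | $1$ |
| boundary, edge, intersection of codimension one | arcs of length $\pi$ with common ends | $1$ |
| corner of opening $\Theta$ | interval of length $\Theta$ | $\pi/\Theta$ |
| cone of total angle $\Theta$ | circle of length $\Theta$ | $2\pi/\Theta$ |
| intersection of codimension two | two disjoint circles | $0$ |

Define $\nu_+$ in the same way from the least *positive* eigenvalue. Angles and weights are bounded above and below, so $\nu_+>0$. If all links are connected, then $\nu=\nu_+$; otherwise $\nu=0$. From now on we fix an exponent $\alpha$ with
$$0<\alpha\le1/2,\qquad\alpha<\nu_+.$$

## 3 Limit Analysis of the Graph Laplacian as an Operator

We compare the variational problems that define $R_t$ and $R$. The comparison rests on four lemmas, proved in Appendix A.

***Solutions near the singular set.*** Let $\|g\|\le1$ and $u=Rg$. Put $E_\kappa(\delta)=\int_{\rho_\kappa<\delta}|\nabla u|^2$. The constants in the first two lemmas do not depend on $g$.

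**Lemma 1.** *We have $E_2(\delta)\le E_1(\delta)\le C\delta^{2\alpha}$. Moreover, $E_3(\delta)\le C\delta^s$ for some $s>1$.*

**Lemma 2.** *We have $\int_{\rho_\kappa<\delta}u^2\le C\delta^\kappa$ for $\kappa=2,3$. For each cell $\sigma$ and each face $\tau\subset\sigma$ of codimension two, there is a trace $u_\sigma\in L^2(\tau)$ such that, for Lipschitz $F$ and small $\delta$,*
$$\delta^{-2}\int_{\sigma\cap\{\operatorname{dist}(\cdot,\tau)<\delta\}}(u-F)^2\le C\|u_\sigma-F\|_{L^2(\tau)}^2+C_F\delta^{2\alpha}.\tag{2}$$
*The map $g\mapsto u_\sigma$ is linear and compact. Cells in the same component of the link have the same trace.*

***Bounds on the graph energy.*** The upper bound is as follows.

**Lemma 3.** *Let $\kappa=3$ if $\nu>0$, and $\kappa=2$ otherwise. For $v\in H^1$ and Lipschitz $F:\mathbb R^N\to\mathbb R$,*
$$\mathcal E_t(v)\le\mathcal E(v)+C\int(\varepsilon+e^{-c\rho_1^2/t})|\nabla v|^2+\frac Ct\int e^{-c\rho_\kappa^2/t}(v-F)^2+C\varepsilon\big(\|v\|^2+\operatorname{Lip}(F)^2\big).\tag{3}$$

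We state the lower bound so that it also applies to samples. Let $\zeta\ge\varepsilon$ be small. Call $m$ *$\zeta$-close to $\mu$* if
$$\Big|\int h\big((y-x)/\varepsilon\big)\,k_{t/2}(x,y)\,d(m-\mu)(y)\Big|\le\zeta\varepsilon^d\tag{4}$$
for all monomials $h$ of degree at most two and all $x$ within distance $1$ of $\Omega$. For $m=\mu$ we take $\zeta=\varepsilon$.

Put $Z(x)=\int k_{t/2}(x,y)\,dm(y)$. Let $\mathbb E_x$ denote expectation under the probability measure $\mathbb P_x=Z(x)^{-1}k_{t/2}(x,\cdot)\,m$. For $v\in L^2(m)$, define
$$Pv(x)=\mathbb E_xv,\qquad V(x)=\frac4t\operatorname{Var}_x(v).$$
The *kernel extension* $Pv$ is smooth on $\mathbb R^N$, so its restriction to $\Omega$ lies in $H^1$.

**Lemma 4.** *Let $m$ be $\zeta$-close to $\mu$. With $\psi=(1+C\zeta+Ce^{-c\rho_1^2/t})^{-1}$,*
$$\mathcal E_t^m(v)\ge\int\psi\,a|\nabla Pv|^2+c\int_{\rho_1<2\varepsilon}V,\tag{5}$$
$$\big|\|Pv\|^2-\|v\|_{L^2(m)}^2\big|\le C\zeta\big(\|v\|_{L^2(m)}^2+\mathcal E_t^m(v)\big),\tag{6}$$
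$$|Pv(x')-Pv(x)|^2\le CtV(x)\qquad\text{for }x,x'\in\Omega,\ |x-x'|\le2\varepsilon.\tag{7}$$

***The variational comparison.*** For $\|g\|\le1$, let
$$J(v)=\mathcal E(v)+\|v\|^2-2\langle g,v\rangle,$$
and define $J_t$ in the same way from $\mathcal E_t$. The minimizers are $u=Rg$ and $R_tg$, and
$$\langle g,(R-R_t)g\rangle=\min J_t-J(u),\qquad J(u+z)=J(u)+\mathcal E(z)+\|z\|^2.\tag{8}$$
For general $m$ we use
$$\tilde J(v)=\mathcal E_t^m(v)+\|v\|_{L^2(m)}^2-2\langle g,Pv\rangle.$$

Say that $v$ has *bounded energy* if $\mathcal E_t^m(v)+\|v\|_{L^2(m)}^2\le C$. Comparison with $v=0$, using (6), shows that the minimizers of $J_t$ and $\tilde J$ have bounded energy.

For such a $v$, put $z=Pv-u$. Young's inequality gives, pointwise,
$$\psi|\nabla u+\nabla z|^2\ge|\nabla u|^2+2\nabla u\cdot\nabla z+\psi^2|\nabla z|^2-2(\psi^{-1}-1)|\nabla u|^2.$$
By Lemma 1, the integral of the last term is $O(\zeta+t^\alpha)$. Apply (5) and (6). The terms linear in $z$ cancel by the equation for $u$, which leaves
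$$\tilde J(v)-J(u)\ge\int\psi^2a|\nabla z|^2+\|z\|^2+c\int_{\rho_1<2\varepsilon}V-C(\zeta+t^\alpha).\tag{9}$$
When $m=\mu$, Jensen's inequality and $k_{t/2}\le k_t$ give $\|Pv-v\|^2\le Ct\,\mathcal E_t(v)$. In that case (9) also holds with $J_t$ in place of $\tilde J$.

### 3.1 Connected links: boundaries, edges, branching and cones

**Theorem 1.** *Suppose $\nu>0$. For every $\alpha\in(0,1/2]$ with $\alpha<\nu$,*
$$\|R_t-R\|\le Ct^\alpha,\qquad\|PR_tg-Rg\|_{H^1}^2\le Ct^\alpha\|g\|^2.$$
*In particular, $\|R_t-R\|\le C\sqrt t$ when $\nu>1/2$.*

**Proof.** Let $\|g\|\le1$. Apply (3) with $v=u$, $F=0$ and $\kappa=3$. Lemmas 1 and 2 give
$$\min J_t-J(u)\le\mathcal E_t(u)-\mathcal E(u)\le Ct^\alpha+Ct^{-1}\varepsilon^3\le Ct^\alpha.$$
Inequality (9) with $v=R_tg$ gives $\min J_t-J(u)\ge-Ct^\alpha$. Since $R-R_t$ is self-adjoint, (8) proves the first bound. The second follows by inserting the upper bound in (9), because $\psi\ge c$. ∎

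The exponents are attained by spaces that differ only in how they are bent. The next theorem is proved in Appendix C.

**Theorem 2.** *Let $0<\beta\le1/2$. There is a one-parameter family of mutually isometric polyhedra with uniform density, and hence with a common $R$, such that any two distinct members satisfy*
$$\|R_t-R_t'\|\ge ct^\beta\qquad\text{for all small }t.$$
*For $\beta<1/2$ they are surfaces with $\nu=\beta$. For $\beta=1/2$ they are segments with a single fold. In particular, $\|R_t-R\|=o(t^\beta)$ holds for at most one member of the family.*

### 3.2 Disconnected links: intersections of codimension two

On a face $\tau$ of codimension two, define the weighted mean of the traces by
$$\bar u=\frac{\sum_{\sigma\supset\tau}a_\sigma\theta_\sigma u_\sigma}{\sum_{\sigma\supset\tau}a_\sigma\theta_\sigma}.$$
Summing over all such faces, put
$$Q(u)=\sum_\tau\int_\tau\sum_{\sigma\supset\tau}a_\sigma\theta_\sigma(u_\sigma-\bar u)^2.$$
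By Lemma 2, the formula $\langle g,\mathcal Qg\rangle=Q(Rg)$ defines a compact operator $\mathcal Q\ge0$.

**Theorem 3.** *Suppose $\nu=0$. Then $\mathcal Q\ne0$ and, in operator norm,*
$$R_t=R-\frac{2}{\log(1/t)}\,\mathcal Q+o\Big(\frac1{\log(1/t)}\Big).$$
*Moreover, let $g_t\to g$ weakly along a sequence $t\to0$. Then $PR_tg_t\to\overline{Rg}$ in $L^2$ on compact subsets of the interior of each face of codimension two.*

**Proof.** Take a sequence $t\to0$ and functions $g_t\to g$ weakly, with $\|g_t\|\le1$. Form $J$ and $J_t$ with $g_t$, and write $u=Rg_t$ and $u^0=Rg$. By Lemma 2, $u_\sigma\to u^0_\sigma$ in $L^2(\tau)$. By (8) and the compactness of $\mathcal Q$, the expansion follows if for every such sequence
$$\ell\,(\min J_t-J(u))\to Q(u^0).$$

*Polar coordinates.* Let $\tau\subset\sigma$ have codimension two. Work in the flat simplex, with the metric pulled back by $\Phi$. For $y\in\tau$, let $n(y,\vartheta)$ be the unit normal to $\tau$ that points into $\sigma$ at angle $\vartheta\in[0,\theta_\sigma(y)]$.

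Near compact subsets of the interior of $\tau$, the map $(y,r,\vartheta)\mapsto y+rn(y,\vartheta)$ gives $C^1$ polar coordinates. Up to factors $1+O(r)$, the volume element is $r\,dr\,d\vartheta\,dy$, the vector $\partial_r$ has unit length, and $\varrho=\operatorname{dist}(\cdot,\tau)$ equals $r$.

Let $A=\sigma\cap\{\varepsilon<\varrho<1/\ell\}$. We claim that, for Lipschitz $F$,
$$\frac1\ell\int_A\frac{a(F-u)^2}{\varrho^2}\to\int_\tau a_\sigma\theta_\sigma(F-u^0_\sigma)^2,\qquad\frac1\ell\int_Ae^{-c\rho_1^2/t}\frac{(F-u)^2}{\varrho^2}\to0.\tag{10}$$

First replace both $u$ and $u^0_\sigma$ by a Lipschitz function $F'$. The first limit then follows from polar coordinates, since the part within distance $\eta$ of $\partial\tau$ contributes $O(\eta)$. The second holds because the shell $\varrho\asymp\delta$ contributes $O(\varepsilon/\delta)$ to the integral.

To remove the replacement, sum (2) over the $O(\ell)$ dyadic shells:
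$$\limsup\frac1\ell\int_A\frac{(u-F')^2}{\varrho^2}\le C\|u^0_\sigma-F'\|_{L^2(\tau)}^2.$$
The right side can be made arbitrarily small, which proves (10).

*Upper bound.* Let $\chi$ equal $1$ where $\rho_2\le\varepsilon\ell$, equal $0$ where $\rho_2\ge1/\ell$, and be affine in $\log\rho_2$ in between. Then $|\nabla\chi|\le(1+o(1))/(\ell\rho_2)$. Fix a Lipschitz function $F$, and put
$$z=\chi(F-u),\qquad v=u+z.$$

Since $\chi\le C\ell^{-1}\log_+(1/\rho_2)$, Lemmas 1 and 2 give
$$\int\chi^2\big(|\nabla(F-u)|^2+(F-u)^2\big)=O(\ell^{-2}).$$
The remaining part of $\nabla z$ is $(F-u)\nabla\chi$. To estimate it, split each cell $\sigma$ according to the nearest face $\tau$ of codimension two. Where $\tau\not\subset\sigma$, (G2) gives $\rho_2\ge c\min(1,\rho_3)$. By Lemma 2 with $\kappa=3$, these regions contribute $O(\ell^{-2})$ to the energy. On the other regions (10) applies. Hence
$$\limsup\ell\,(\mathcal E(z)+\|z\|^2)\le\sum_\tau\int_\tau\sum_{\sigma\supset\tau}a_\sigma\theta_\sigma(F-u^0_\sigma)^2.$$
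The same splitting, with Lemma 1 and the second limit in (10), gives
$$\int e^{-c\rho_1^2/t}|\nabla v|^2=o(1/\ell).$$

Also $v=F$ where $\rho_2\le\varepsilon\ell$, so the term of (3) containing $v-F$ is $O(t^{-1}e^{-c\ell^2})$. Thus $J_t(v)\le J(v)+o(1/\ell)$. Use (8), and let $F$ approach $\bar u^0$ in $L^2(S_2)$. We obtain
$$\limsup\ell\,(\min J_t-J(u))\le Q(u^0).$$

*Lower bound.* For later use, we allow any measures $m$ that are $\zeta$-close to $\mu$ with $\zeta\ell\to0$. We show that functions $v$ of bounded energy satisfy
$$\liminf\ell\,(\tilde J(v)-J(u))\ge Q(u^0).\tag{11}$$
For $m=\mu$, the same proof applies to $J_t$.

We may assume $\tilde J(v)-J(u)\le C/\ell$. With $z=Pv-u$, inequality (9) then gives $\|z\|\to0$ and $\int_{\rho_1<2\varepsilon}V\to0$.

Fix a compact set $\tau_0$ in the interior of each $\tau$. Take $r_0$ so small that the wedges $\{y\in\tau_0,\ r<r_0\}$ have disjoint interiors. We can choose $r_1\in(\varepsilon/2,\varepsilon)$ and $r_2\in(r_0/2,r_0)$ such that, in $L^2(dy\,d\vartheta)$,
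$$z(y,r_2,\vartheta)\to0,\qquad Pv(y,r_1,\vartheta)-Pv(y)\to0,\qquad u(y,r_1,\vartheta)-u^0_\sigma(y)\to0.$$
Indeed, each statement holds in mean square over the radius. The first follows from $\|z\|\to0$ and the second from (7). The third follows from (2), with Lipschitz approximations of $u^0_\sigma$.

Along each ray, Cauchy–Schwarz gives
$$|z(y,r_1,\vartheta)-z(y,r_2,\vartheta)|^2\le\int_{r_1}^{r_2}\psi^2|\partial_rz|^2\,r\,dr\cdot\int_{r_1}^{r_2}\frac{dr}{r\psi^2}.$$
For $\eta<\vartheta<\theta_\sigma(y)-\eta$ we have $\rho_1\ge c_\eta r$, so the last integral is $(1+o(1))\ell$. Integrating over these rays yields
$$\ell\int\psi^2a|\nabla z|^2\ge(1-Cr_0-C\eta)\sum_\tau\int_{\tau_0}\sum_{\sigma\supset\tau}a_\sigma\theta_\sigma(Pv-u^0_\sigma)^2-o(1).$$
The inner sum equals
$$\sum_\sigma a_\sigma\theta_\sigma(u^0_\sigma-\bar u^0)^2+(Pv-\bar u^0)^2\sum_\sigma a_\sigma\theta_\sigma.$$
Insert this in (9) and pass to the limit in $t$. Then let $r_0,\eta\to0$, and let $\tau_0$ exhaust $\tau$. This proves (11), and with it the expansion.

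For $v=R_tg_t$, the upper bound forces the integral of the term containing $(Pv-\bar u^0)^2$ to tend to zero on each $\tau_0$. This is the last assertion of the theorem. The fact that $\mathcal Q\ne0$ is proved in Appendix A.5. ∎

Choose an orthonormal eigenbasis $\varphi_k$ of $\mathcal L$ that diagonalizes $Q$ on each eigenspace. Order it so that $q_k=Q(\varphi_k)$ is nondecreasing within each eigenspace.

**Corollary.** *Fix $k$.*

*(a) If $\nu>0$, then $|\lambda_k(L_t)-\lambda_k|\le C_kt^\alpha$. Every corresponding unit eigenfunction lies within $C_kt^\alpha$ of the $\lambda_k$-eigenspace of $\mathcal L$.*

*(b) If $\nu=0$, the eigenfunctions lie within $C_k/\ell$ of that eigenspace, and*
$$\lambda_k(L_t)=\lambda_k+\frac{2q_k+o(1)}{\log(1/t)}.$$
*Moreover, $q_j>0$ for some $j$.*

**Proof.** The operator $L_t$ is a compact perturbation of multiplication by a function that is at least $c/t$. So its low spectrum is discrete. Apply first-order perturbation theory to Theorems 1 and 3, noting that $\langle\varphi_k,\mathcal Q\varphi_k\rangle=q_k/(1+\lambda_k)^2$. These numbers cannot all vanish, since $\mathcal Q\ge0$ and $\mathcal Q\ne0$. ∎

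## 4 Finite Sample Bounds and Convergence Rates

**Theorem 4.** *Fix $k$. Let $t=t_n\to0$, and suppose that*
$$\delta_n=\sqrt{\frac{\log n}{nt^{d/2}}}\to0.$$
*Let $v_k$ be a $k$-th eigenvector of $L_{n,t}$, normalized in $L^2(\mu_n)$. Let $\Delta_k$ be the distance in $L^2(\mu)$ from $Pv_k$ to the $\lambda_k$-eigenspace of $\mathcal L$.*

*(a) If $\nu>0$, then $|\lambda_k(L_{n,t})-\lambda_k|+\Delta_k^2=O_{\mathbb P}(t^\alpha+\delta_n)$.*

*(b) If $\nu=0$ and $\delta_n\log(1/t)\to0$, then $\Delta_k^2=O_{\mathbb P}(1/\ell)$ and*
$$\log(1/t)\,\big(\lambda_k(L_{n,t})-\lambda_k\big)\to2q_k\quad\text{in probability}.$$

The proof is in Appendix B.

In case (a), the choice $t=(\log n/n)^{2/(d+4\alpha)}$ gives the rate $(\log n/n)^{2\alpha/(d+4\alpha)}$. For $\nu>1/2$ this is $(\log n/n)^{1/(d+2)}$.

In case (b), the hypothesis forces $\log(1/t)\le(2/d)\log n$ for large $n$. The eigenvalue error is therefore at least $(d\,q_k-o_{\mathbb P}(1))/\log n$ for every such choice of bandwidth.

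## 5 Consequences for Laplacian Eigenfunctions

We return to the singularities of [4], with a density that is Lipschitz on each smooth piece. Then $\nu\ge1$ unless there is an intersection of codimension two.

**Boundary singularity:** With one cell at a face, the Kirchhoff condition is the Neumann condition. Eigenvalues and eigenfunctions converge at rate $\sqrt t$. This remains true at corners of any opening below $2\pi$, including reentrant ones.

**Edge singularity:** The operator $\mathcal L$ depends only on the intrinsic metric, the gluing and the density. Folding therefore leaves the limiting spectrum unchanged, as predicted in [4], and moves each eigenvalue of $L_t$ by $O(\sqrt t)$. By Theorem 2, a single fold can change the resolvent by exactly this order.

**Intersection singularity:** In codimension one the sheets are coupled by the Kirchhoff condition. In codimension three or more they decouple. The error is $O(\sqrt t)$ in both cases.

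Now let two manifolds $\Omega_1,\Omega_2$ cross along a set $S$ of codimension two. Write $\varphi_{k,i}$ for the trace of $\varphi_k$ on $S$ from $\Omega_i$. The link consists of two circles of length $2\pi$, so
$$\lambda_k(L_t)=\lambda_k+\frac{\pi^{d/2+1}}{\log(1/t)}\int_S\frac{p_1^2p_2^2}{p_1^2+p_2^2}\,(\varphi_{k,1}-\varphi_{k,2})^2+o\Big(\frac1{\log(1/t)}\Big).$$
If both manifolds are connected, then $\lambda_2=0$, and the squared jump of $\varphi_2$ is $1/(\mu(\Omega_1)\mu(\Omega_2))$. Thus the eigenvalue that spectral clustering uses to separate them tends to zero only logarithmically.

The volume count in [4] misses this term because (1) assumes that $f$ is continuous across $S$, whereas the limiting eigenfunctions jump. By Theorem 3, if eigenfunctions of $L_t$ converge to $\varphi_k$, then their kernel extensions converge on $S$, in measure, to
$$\frac{p_1^2\varphi_{k,1}+p_2^2\varphi_{k,2}}{p_1^2+p_2^2}.$$
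Passing from this common value to the value on each sheet costs energy of order $1/\log(1/t)$.

## Appendix A. Proofs for the Limit Analysis

### A.1 Proof of Lemma 1

**Step 1: harmonic functions on cones.** Let $y$ be interior to a face $\tau$ of codimension $\kappa\ge2$. Let $\mathcal C$ be the tangent cone of $\Omega$ at $y$, with the constant weight $a_\sigma(y)$ on the part coming from each cell $\sigma$. It is invariant under translations by $T=T_y\tau$. It is also the image of the tangent cone of $K$ under the piecewise linear bi-Lipschitz map $D\Phi$.

Define $H^1$ on $\mathcal C$ and on its unit sphere as we did on $\Omega$. Call a locally $H^1$ function *harmonic* if it is stationary for the weighted Dirichlet energy.

The energy on the unit sphere has discrete spectrum. Write its eigenvalues as $\gamma_j(\gamma_j+d-2)$ with $\gamma_j\ge0$, and let $Y_j$ be the normalized eigenfunctions. Let $w$ be harmonic in a ball about the vertex. Its coefficients solve Euler's equation in the radius, and finite energy excludes the singular solutions. Hence $w=\sum c_jr^{\gamma_j}Y_j$, and its energy in $B_r$ is
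$$\sum_j c_j^2\gamma_jr^{d-2+2\gamma_j}.$$

Let $\gamma$ be a lower bound for the positive $\gamma_j$. Shrinking the ball by a factor $\eta$ multiplies the energy by at most $\eta^{d-2+2\gamma}$. Every point of $T$ is a vertex of $\mathcal C$, and $T\cap B_r$ is covered by $C\eta^{\kappa-d}$ balls of radius $\eta r$. So, for $w$ harmonic in $B_{2r}$,
$$\int_{B_r\cap\{\operatorname{dist}(\cdot,T)<\eta r\}}|\nabla w|^2\le C\eta^{s_\kappa}\int_{B_{2r}}|\nabla w|^2,\qquad s_\kappa=\kappa-2+2\gamma.\tag{12}$$

The unit spheres that occur are uniformly bi-Lipschitz to finitely many fixed ones, with comparable weights. By the min–max principle, $\gamma>0$ can be chosen independently of $y$. Thus $s_\kappa>1$ for $\kappa\ge3$.

For $\kappa=2$ we may take $\gamma=\min(1,\nu_+)$. To see this, let $W=r^{\gamma_j}Y_j$ with $0<\gamma_j<1$, and let $e\in T$. The function $W(\cdot+e)-W$ is harmonic. Its squared $L^2$ norm on $B_r$ is at most
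$$|e|^2\int_{B_{r+|e|}}|\nabla W|^2=o(r^d)\qquad\text{as }r\to\infty.$$
Its expansion therefore vanishes. So $W$ descends to the two-dimensional cone over $\Gamma_y$, and $\gamma_j^2$ is an eigenvalue of $\Gamma_y$. In particular, $s_2>2\alpha$.

**Step 2: codimension at least two.** Let $\delta$ be small, and let $y\in S_\kappa$ satisfy $\rho_{\kappa+1}(y)\ge C_0\delta$, with $C_0$ large. By (G3), the map $\Phi\circ(D\Phi)^{-1}$ identifies the ball $B_{8\delta}\subset\mathcal C$ with a neighborhood of $y$. It takes $T$ to $\tau$, and it changes the metric and the weight by factors $1+O(\delta)$.

Let $w$ be harmonic in this ball with the boundary values of $u$. Test both equations with $u-w$, and use the Poincaré inequality for functions vanishing on the boundary. This gives
$$\int_{B_{8\delta}}|\nabla(u-w)|^2\le C\delta^2\int_{B_{8\delta}}\big(|\nabla u|^2+|\mathcal Lu|^2\big).$$

Apply (12) to $w$ and sum over a $\delta$-net of such points $y$. The balls have bounded overlap and lie in $\{\rho_\kappa<C\delta\}$. The concentric balls of half the radius cover the part of $\{\rho_\kappa<\eta\delta\}$ where $\rho_{\kappa+1}\ge2C_0\delta$. After rescaling $\delta$ and $\eta$ by constants, we obtain for small $\delta$ and $\eta$
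$$E_\kappa(\eta\delta)\le C\eta^{s_\kappa}E_\kappa(\delta)+E_{\kappa+1}(\delta)+C\delta^2.\tag{13}$$

Suppose that $s<s_\kappa$, $s\le2$ and $E_{\kappa+1}(\delta)\le C\delta^s$. Fix $\eta$ with $C\eta^{s_\kappa}\le\eta^s/2$. Iterating (13) gives $E_\kappa(\delta)\le C\delta^s$.

Now descend from $E_{d+1}=0$. We obtain the bound on $E_3$ with an exponent above $1$. We then obtain $E_2(\delta)\le C\delta^{s'}$ for some $s'\in(2\alpha,2]$.

**Step 3: codimension one.** Let $y\in S_1$ and $r\le c\min(1,\rho_2(y))$, and take balls in $K$. Near $y$, the complex is a union of half-spaces with a common boundary, and the equation has Lipschitz coefficients on each.

Translations along that boundary preserve the matching of traces. Difference quotients therefore bound all second derivatives that involve a tangential direction. The equation bounds the remaining one. Hence, cell by cell,
$$r^2\int_{B(y,r)}|\nabla^2u|^2\le C\int_{B(y,2r)}\big(|\nabla u|^2+r^2|\mathcal Lu|^2\big).$$
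The Sobolev inequality in the normal variable then gives
$$\int_{B(y,r/2)\cap\{\rho_1<\delta\}}|\nabla u|^2\le\frac{C\delta}r\int_{B(y,2r)}\big(|\nabla u|^2+r^2|\mathcal Lu|^2\big).$$

For each dyadic $r\in[\delta,1]$, sum this over a net of the points $y$ with $c\min(1,\rho_2(y))\in[r,2r)$. By Step 2,
$$E_1(\delta)\le E_2(C\delta)+C\sum_r\frac\delta r\,r^{s'}\le C\delta^{2\alpha}.$$
The last step uses $\delta/r\le(\delta/r)^{2\alpha}$ and $s'>2\alpha$. ∎

### A.2 Proof of Lemma 2

By (G2), it suffices to consider a cell $\sigma$ and one of its own faces $\tau$ of codimension $\kappa\in\{2,3\}$. Let $\tau'$ be the opposite face. In the flat simplex write
$$x=(1-r)y+ry',\qquad y\in\tau,\quad y'\in\tau'.$$
For $r\le1/2$ we have $r\asymp\operatorname{dist}(x,\tau)$ and $dx\asymp r^{\kappa-1}dr\,dy\,dy'$. Regard $u$ as a curve $r\mapsto U(r)$ in $L^2(\tau\times\tau')$.

By Cauchy–Schwarz and Lemma 1,
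$$\int_{\delta/2}^\delta\|U'(r)\|\,dr\le C\big(\delta^{2-\kappa}E_\kappa(C\delta)\big)^{1/2}\le C\delta^b,$$
where $b=\alpha$ for $\kappa=2$ and $b=(s-1)/2$ for $\kappa=3$. So the limit $U(0)$ exists, and $\|U(r)-U(0)\|\le Cr^b$. Averaging over $r\in(\delta/2,\delta)$ gives
$$\|U(0)\|\le C\delta^b+C_\delta\|u\|.\tag{14}$$
In particular $U$ is bounded, which proves the first assertion.

Now let $\kappa=2$, so that $\tau'$ is a segment. We have
$$\int_{\delta/2}^\delta\|\partial_{y'}U\|^2\,\frac{dr}r\le CE_2(C\delta)\to0.$$
Hence $U(0)$ does not depend on $y'$. We define $u_\sigma=U(0)$, and (2) follows from $\|U(r)-U(0)\|\le Cr^\alpha$.

The same estimate shows that the values of $U$ at the ends of $\tau'$ tend to $u_\sigma$, in mean over $r$. These values are shared by cells that are adjacent in the link, so such cells have equal traces.

Finally, apply (14) to differences. It shows that traces converge along any $L^2$-convergent sequence with a uniform bound $E_2(\delta)\le C\delta^{2\alpha}$. Since $R$ is compact, so is $g\mapsto u_\sigma$. ∎

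### A.3 Proof of Lemma 3

We split $\mathcal E_t(v)$ over pairs of cells $\sigma,\sigma'$. Disjoint cells contribute at most $C\varepsilon\|v\|^2$.

**One cell.** Work in the flat simplex, with pulled-back metric $G$ and density $\tilde p=p\sqrt{\det G}$. For $0\le\lambda\le1$, put $h=y-x$ and $\xi=x+\lambda h$. Then
$$|\Phi(x)-\Phi(y)|^2=G_\xi(h,h)+O(|h|^3),$$
and both squared lengths are at least $c|h|^2$. Consequently,
$$k_t(\Phi(x),\Phi(y))\,\tilde p(x)\tilde p(y)\le\tilde p(\xi)^2e^{-G_\xi(h,h)/t}+C\varepsilon e^{-c|h|^2/t}.$$
Since the simplex is convex, $(v(x)-v(y))^2\le\int_0^1(dv_\xi(h))^2d\lambda$. For fixed $\lambda$, the map $(x,y)\mapsto(\xi,h)$ preserves Lebesgue measure. Integrating over all $h\in\mathbb R^d$ bounds the contribution of this cell by $(1+C\varepsilon)\int_\sigma a|\nabla v|^2$.

**Two cells meeting in a face $\tau$.** Let $I(r)$ be the integral of $(v(x)-v(y))^2$ over the pairs in $\sigma\times\sigma'$ with $|x-y|<r$. The contribution of these cells is at most
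$$Ct^{-d/2-2}\int_0^\infty I(r)\,re^{-r^2/t}dr.$$
By (G2), each such pair lies in a ball $B$ of $K$ with radius $Cr$ and center in an $r$-net of $\tau$.

Suppose that $\tau$ has codimension less than $\kappa$. Then $\sigma$ and $\sigma'$ are joined by a chain of cells containing $\tau$, in which consecutive cells share a face of codimension one. Each cell of the chain meets $B$ in a convex set of bounded eccentricity, and each shared face meets $B$ in area comparable to $\min(r,1)^{d-1}$.

The trace and Poincaré inequalities compare $v$ on each of these convex sets with its mean on a shared face. Following the chain and summing over the net gives
$$I(r)\le Cr^{d+2}\int_{\rho_1<Cr}|\nabla v|^2.$$

Otherwise $\tau\subset S_\kappa$. Writing $v=F+(v-F)$ gives
$$I(r)\le Cr^d\int_{\rho_\kappa<Cr}\big((v-F)^2+r^2\operatorname{Lip}(F)^2\big).$$
Integration in $r$ now proves (3). ∎

### A.4 Proof of Lemma 4

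Put $\omega=\zeta+e^{-c\rho_1^2/t}$, with $c$ small.

**Local moments.** If $x$ lies in a cell, the other cells are at distance at least a constant multiple of $\rho_1(x)$. Expand $\Phi$ and $p$ at $x$. The integrals against $\mu$ in (4) then equal the corresponding integrals over the tangent plane, with density $p(x)$, up to $O(\varepsilon^d\omega(x))$. By (4) the same holds for $m$.

By (G1) and (4), we have $Z\asymp\varepsilon^d$ on $\Omega$ and $Z\le C\varepsilon^d$ near $\Omega$. Hence, for unit tangent vectors $e$,
$$\frac{(\pi t/2)^{d/2}p}{Z}=1+O(\omega),\qquad\frac4t\,\mathbb E_x\big(e\cdot(y-x)\big)^2=1+O(\omega).\tag{15}$$
Since $\partial_ePv=\frac4t\operatorname{Cov}_x(v,e\cdot y)$, Cauchy–Schwarz gives
$$|\nabla Pv|^2\le(1+C\omega)V.\tag{16}$$

**A weight.** We claim that, for large $C_0$ and all $b\in\mathbb R^N$,
$$(\pi t/4)^{-d/2}\int\frac{e^{-4|x-b|^2/t}}{1+C_0\omega(x)}\,dx\le1.\tag{17}$$
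Without the denominator, the whole expression is at most a constant $C_1$. A single cell contributes at most $1+C_1\varepsilon$. To see this, expand the cell at its point nearest to $b$, and note that an affine $d$-plane contributes at most $1$. This proves (17) if there is only one cell.

Otherwise, let $h_0$ be the radius of the largest open ball about $b$ that meets at most one cell. Put
$$h=\max(h_0,A\varepsilon),\qquad\eta=e^{-h^2/t}.$$
The part of (17) outside $B(b,h)$ is at most $C\eta^2$. Fix $A$ so large that this is at most $\eta/2$.

By (G2), $\rho_1\le Ch$ on $B(b,h)$. So $\omega\ge\varepsilon+\eta$ there, once $c$ is small. For large $C_0$, the part inside the ball is bounded as follows.

- If $h=h_0$, it is at most $(1+C_1\varepsilon)/(1+C_0(\varepsilon+\eta))\le1-\eta/2$.
- If $h=A\varepsilon$, it is at most $C_1e^{A^2}/C_0\le1/2$.

This proves (17).

**Proof of (5).** With $b=(y+y')/2$, the parallelogram identity gives
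$$Z(x)^2\operatorname{Var}_x(v)=\frac12\iint k_t(y,y')\,e^{-4|x-b|^2/t}\,(v(y)-v(y'))^2\,dm(y)\,dm(y').$$
Divide by $1+C_0\omega(x)$ and integrate in $x$. By (17) and (15),
$$\int\frac{aV}{1+C\omega}\le\mathcal E_t^m(v).$$
We have $\omega\asymp1$ on $\{\rho_1<2\varepsilon\}$. Set aside half of the integrand on this set, and apply (16) to the rest. After enlarging $C$, this is (5). It also shows that $\int V\le C\mathcal E_t^m(v)$.

**Proof of (6).** By Fubini's theorem,
$$\|Pv\|^2+\frac t4\int V\,d\mu=\int v^2W\,dm,\qquad W(y)=\int\frac{k_{t/2}(x,y)}{Z(x)}\,d\mu(x).$$
By (15), $W=1+O(\zeta+e^{-c'\rho_1^2/t})$ for some $c'>0$. In particular, $\|Pv\|\le C\|v\|_{L^2(m)}$.

Integration over $B(y,\varepsilon)$ shows that
$$e^{-c'\rho_1(y)^2/t}\le C\int e^{-c'\rho_1(x)^2/(2t)}\,\frac{k_{t/2}(x,y)}{Z(x)}\,d\mu(x).$$
Together with the trace inequality on each cell, this gives
$$\int e^{-c'\rho_1^2/t}v^2\,dm\le C\int e^{-c'\rho_1^2/(2t)}\big((Pv)^2+tV\big)\le C\varepsilon\|Pv\|_{H^1}^2+Ct\int V.$$
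Now (6) follows from (5).

**Proof of (7).** We have
$$Pv(x')-Pv(x)=\mathbb E_x\Big[(v-Pv(x))\,\frac{d\mathbb P_{x'}}{d\mathbb P_x}\Big].$$
Completing the square gives
$$\mathbb E_x\Big(\frac{d\mathbb P_{x'}}{d\mathbb P_x}\Big)^2=e^{4|x-x'|^2/t}\,\frac{Z(x)Z(2x'-x)}{Z(x')^2}\le C.$$
Cauchy–Schwarz finishes the proof. ∎

### A.5 The operator $\mathcal Q$ is nonzero

Let $\Gamma_y$ be disconnected. Take a Lipschitz bump function that equals $1$ near $y$ and has small support. Let $f$ equal this bump on the cells of one component of $\Gamma_y$, and let $f=0$ on all other cells. Then $f\in H^1$ and $Q(f)>0$.

Choose uniformly bounded $C^1$ tangent fields $X_j$, compactly supported in the open cells, with $X_j\to a\nabla f$ almost everywhere. Put
$$u_j=R\big(f-p^{-1}\operatorname{div}X_j\big).$$
For $w\in H^1$,
$$\mathcal E(u_j,w)+\langle u_j,w\rangle=\int X_j\cdot\nabla w+\langle f,w\rangle.$$
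Therefore $u_j\to f$ in $H^1$.

Repeat Step 2 of A.1 for this equation, with $f-u_j$ in place of $\mathcal Lu$. The only new term in (13) is
$$C\int_{\rho_\kappa<\delta}|X_j|^2\le C\delta^2.$$
So $E_2(\delta)\le C\delta^{2\alpha}$ holds for $u_j$, uniformly in $j$. It also holds for $f$. By the last paragraph of A.2, $Q(u_j)\to Q(f)>0$. Hence $\mathcal Q\ne0$. ∎

## Appendix B. Proof of the Finite Sample Bounds

**Lower bounds for the eigenvalues.** The integrands in (4) are bounded by $C$, have variance at most $C\varepsilon^d$, and are $C/\varepsilon$-Lipschitz in $x$. Also $\varepsilon\ge n^{-1/d}$ for large $n$. Apply Bernstein's inequality on a net of polynomial size in $n$. With probability tending to one, $\mu_n$ is $\zeta$-close to $\mu$, where $\zeta=\varepsilon+C\delta_n$. We work on this event.

Let $A=P(1+L_{n,t})^{-1/2}$, viewed as a map from $L^2(\mu_n)$ to $L^2(\mu)$. Then $\langle g,AA^*g\rangle=-\min\tilde J$. So (9) gives
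$$AA^*\le R+C(\zeta+t^\alpha).\tag{18}$$
In case (b), (11) holds along every weakly convergent sequence in the unit ball. Since $\mathcal Q$ is compact,
$$AA^*\le R-\ell^{-1}\mathcal Q+o(\ell^{-1}).$$

The operators $AA^*$ and $A^*A$ have the same nonzero eigenvalues. By (6),
$$\|A^*A-(1+L_{n,t})^{-1}\|\le C\zeta.$$
The min–max principle now gives the required lower bounds for $\lambda_k(L_{n,t})$ in both cases.

**Upper bounds for the eigenvalues.** Let $v$ be one of the first $k$ unit eigenfunctions of $L_t$. Its eigenvalue $\lambda$ is bounded, by the Corollary. Let $\hat v(x)$ be the average of $v$ with weight $k_t(x,\cdot)\mu$. The eigenvalue equation reads
$$v-\hat v=\frac{\lambda t}{D_t}\,v,\qquad D_t(x)=t^{-d/2}\int k_t(x,y)\,d\mu(y)\asymp1.$$
Cauchy–Schwarz gives $|\hat v|\le C\varepsilon^{-d/2}$. Hence $|v|\le C\varepsilon^{-d/2}$ and $|v-\hat v|\le C\varepsilon^{2-d/2}$.

Since $\mathcal E_t(v)\le C$, the mean of $|v(y)-v(y')|$ over any two intersecting $\varepsilon$-balls is at most $C\varepsilon^{1-d/2}$. By (G2), nearby points $x,y$ are joined by a path of length at most $C|x-y|$. Chaining along this path shows that the means of $v$ over $B(x,\varepsilon)$ and $B(y,\varepsilon)$ differ by at most $C\varepsilon^{-d/2}(\varepsilon+|x-y|)$. For distant points the same bound follows from the bound on $|v|$.

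Summing over a cover by $\varepsilon$-balls, we see that $\hat v(x)$ is within $C\varepsilon^{1-d/2}$ of the mean of $v$ over $B(x,\varepsilon)$. Therefore
$$|v(x)-v(y)|\le C\varepsilon^{-d/2}(\varepsilon+|x-y|).$$
This bound and the bound on $|v|$ also hold for sums and differences of two such eigenfunctions.

For any of these functions, put
$$h(x,y)=\tfrac12t^{-d/2-1}k_t(x,y)(v(x)-v(y))^2.$$
Then $\mathbb Eh\le C$, $h\le C\varepsilon^{-2d}$ and $\sup_x\int h(x,y)\,d\mu(y)\le C\varepsilon^{-d}$. The variance formula for $U$-statistics gives
$$\operatorname{Var}\mathcal E_t^{\mu_n}(v)\le\frac C{n\varepsilon^d}+\frac C{n^2\varepsilon^{2d}}.$$
The mean of $\mathcal E_t^{\mu_n}(v)$ is $(1-1/n)\mathcal E_t(v)$. Similarly, $\operatorname{Var}\|v\|_{L^2(\mu_n)}^2\le C/(n\varepsilon^d)$.

Chebyshev's inequality, polarization and the min–max principle give
$$\lambda_k(L_{n,t})\le\lambda_k(L_t)+O_{\mathbb P}(\delta_n).$$
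The Corollary completes the eigenvalue estimates.

**Eigenvectors.** Let $\eta=t^\alpha+\delta_n$ in case (a), and $\eta=1/\ell$ in case (b). Take orthonormal eigenvectors $v_j$ and put $g_j=Pv_j$. By (6) and polarization, any fixed number of the $g_j$ are orthonormal up to $O_{\mathbb P}(\zeta)$.

Test $\tilde J$, formed with $g=g_j$, against $v_j/(1+\lambda_j(L_{n,t}))$. Together with (18) and the eigenvalue estimates, this gives
$$\langle g_j,Rg_j\rangle\ge(1+\lambda_j)^{-1}-O_{\mathbb P}(\eta).$$
Suppose that $\lambda_i<\lambda_{i+1}$. Let $\Pi$ project onto the span of $g_1,\dots,g_i$, and let $\Pi_0$ project onto the span of $\varphi_1,\dots,\varphi_i$. Summing over $j\le i$ yields
$$\frac12\Big(\frac1{1+\lambda_i}-\frac1{1+\lambda_{i+1}}\Big)\|\Pi-\Pi_0\|_{HS}^2\le\operatorname{tr}(R\Pi_0)-\operatorname{tr}(R\Pi)=O_{\mathbb P}(\eta).$$
Applying this at the spectral gaps adjacent to $\lambda_k$ gives $\Delta_k^2=O_{\mathbb P}(\eta)$. ∎

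## Appendix C. Examples: Proof of Theorem 2

**The families.** For $\beta<1/2$, put $\Theta=2\pi/\beta$ and choose an integer $M$ with $\pi/3<\Theta/M<2\pi/3$. Take unit vectors $e_i$, $i\in\mathbb Z/M$, such that $e_i\cdot e_{i+1}=\cos(\Theta/M)$ and all other inner products between distinct vectors equal $b$. For small $|b|$ the Gram matrix is strictly diagonally dominant. So such vectors exist and are linearly independent.

Let $\Omega^b$ be the union of the triangles with vertices $0,e_i,e_{i+1}$. The link at $0$ is a circle of length $\Theta$, and the other links are intervals shorter than $\pi$. Thus $\nu=\beta$. In polar coordinates about $0$, put $W=r^\beta\cos(\beta\vartheta)$ and $\gamma=\beta$.

For $\beta=1/2$, let $\Omega^b=[0,e_1]\cup[0,e_2]$, with unit vectors satisfying $e_1\cdot e_2=b$ and $|b|$ small. Let $W$ be signed arclength from $0$, and put $\gamma=1$.

In both cases $W$ is harmonic and homogeneous of degree $\gamma$, and $d-2+2\gamma=2\beta$. The spaces $\Omega^b$ are isometric, and we identify them.

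Fix $b<b'$, and use primes for $\Omega^{b'}$. Increasing $b$ preserves $|x|$ and does not decrease $x\cdot y$. Hence $k_t'\ge k_t$, with strict inequality when $x$ and $y$ are interior to different cells.

**The test function.** Let $u=\chi(r)W$, where $\chi$ is smooth, equals $1$ near $0$ and vanishes for $r\ge1/2$. Then $g=(1+\mathcal L)u$ lies in $L^2$. Direct integration gives $E_1(\delta)\le C\delta^{2\beta}$.

There are no faces of codimension three, so the proof of Theorem 1 uses Lemmas 1 and 2 only through this bound on $E_1$. For this $g$, it therefore applies with $\alpha=\beta$. Let $v=R_t'g$, and form $P$ and $V$ on $\Omega^{b'}$. Then (9) gives
$$\int|\nabla(Pv-u)|^2+\int_{\rho_1<2\varepsilon}V\le Ct^\beta.\tag{19}$$
On the other hand,
$$\langle g,(R_t-R_t')g\rangle=\min J_t'-\min J_t\ge\mathcal E_t'(v)-\mathcal E_t(v).$$
It suffices to show that the right side is at least $ct^\beta$. Suppose instead that it is $o(t^\beta)$ along a sequence.

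**Rescaling.** By (19), there is a point $x_t$ with $|x_t|\le\varepsilon$ and $\operatorname{Var}_{x_t}(v)\le C\varepsilon^{2\gamma}$. Put
$$v_t(x)=\varepsilon^{-\gamma}\big(v(\varepsilon x)-Pv(x_t)\big),\qquad w_t(x)=\varepsilon^{-\gamma}\big(Pv(\varepsilon x)-Pv(x_t)\big).$$
Extend $v_t$ by zero to the infinite cone. The variance bound makes $v_t$ bounded in $L^2(e^{-3|x|^2}dx)$. So a subsequence has a weak limit $v_0$.

By scaling and lower semicontinuity,
$$\iint(k_1'-k_1)(x,y)\,(v_0(x)-v_0(y))^2\,dx\,dy=0.$$
Hence $v_0$ is constant.

The value $w_t(x)$ is the average of $v_t$ with weight $e^{-2|x-y|^2}$ over the dilated complex. Since $\int e^{-4|x-y|^2+3|y|^2}dy$ is locally bounded in $x$, the functions $w_t$ converge to the same constant, pointwise and locally boundedly.

Finally, fix $A$. For small $t$, (19) gives
$$\int_{|x|<A}|\nabla(w_t-W)|^2\le C,$$
with $C$ independent of $A$. Passing to the limit shows that $W$ has finite energy on the infinite cone. But its energy in $\{|x|<A\}$ is a positive multiple of $A^{2\beta}$. This contradiction proves the theorem. ∎
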